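# The Min-Sum Decoder with Noisy XOR Gates and a Reliable Syndrome Check Achieves Capacity in Exponentially Many Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kameni Ngassa, Savin, Dupraz and Declercq observed that a reliable syndrome check, used as a stopping rule, lets the noisy Min-Sum decoder do better than density evolution predicts. We show that this effect extends to the Shannon limit. Fix a binary-input memoryless symmetric channel of capacity $1-H\in(0,1)$, a rate below capacity, and any XOR fault probability in $(0,1/2]$. Let the adders and comparators be reliable. For suitable large constant degrees, word lengths and quantization map, their decoder stops on the transmitted word of a random regular Gallager code with probability tending to one. It uses $2^{N(H\pm\delta)}$ iterations at length $N$, where $\delta>0$ can be chosen arbitrarily small. On the same codes, density evolution places the decoder outside its useful region and shows that noiseless belief propagation corrects almost nothing. We also prove two lower bounds. With noisy XOR gates, exponentially many iterations are necessary for every code with at most $N$ checks, all of degree at least three. With noisy adders, no stopping rule asymptotically beats the known error floor in subexponentially many iterations.

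## I. Introduction

Iterative decoders built from unreliable gates are usually analyzed with the number of iterations fixed while the code length grows. Implemented decoders follow another rule: they stop when the hard decision satisfies all parity checks. The distinction can matter for a noisy decoder, since fresh faults make every iteration a new chance to stop.

The study of Low-Density Parity-Check (LDPC) codes on faulty hardware goes back to Taylor [1]. Density evolution was extended to noisy message passing in [2], and to Min-Sum (MS) decoding with unreliable storage in [3]. Kameni Ngassa, Savin, Dupraz and Declercq [4] modeled faults in the individual adders, comparators and XOR gates of the MS decoder. They computed its useful regions and functional thresholds, and their analysis was carried over to other finite-alphabet decoders in [5]. These analyses take place on a computation tree, so they cannot predict a lower error probability than that of noiseless Belief Propagation (BP). Korada and Urbanke [6] studied the opposite order of limits for noiseless decoders, below the threshold.

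There is evidence that noisy decoders can do more. The simulations of [4] fall well below the error floor proved in [4, Proposition 1], which the authors explain by their reliable syndrome check. Random perturbations also improve bit-flipping decoders [7], and noisy iterative decoders have been reported to approach maximum-likelihood performance [8], [9]. That evidence concerns finite-length codes and the escape from trapping sets. To our knowledge, none of these noisy decoders has been proved to decode reliably beyond the BP threshold.

In this work we ask how much early stopping can add to the decoder of [4], and at what cost. With faulty XOR gates, reliable adders and comparators, and large constant degrees, the decoder reaches capacity on regular codes (Theorem 1 and Corollary 1). We determine the exponent of its stopping time to any prescribed accuracy. We then show that an exponential cost is unavoidable for a broad class of codes (Theorem 2).

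At large check degree, the XOR faults make the signs of the check messages almost uniform. The hard decisions become random guesses around the received word, and the syndrome check tests them. Decoding by guessing is known to achieve capacity with random codebooks [10], and randomized guessing is studied in [11], [12]. We borrow from these works the race between the transmitted codeword and the others. It is also classical that regular codes of large degree approach capacity under maximum-likelihood decoding [13], [14].

The new difficulty is that we do not choose the law of the guesses. It is set by the message magnitudes, which depend on the code and on the received word, and which take very atypical values during an exponentially long run. We prove two facts about them. First, they cannot favor wrong codewords, because the laws they induce are approximated by a small family that depends on few parity checks. This covering step is in the spirit of the low-complexity arguments of [15]. Second, from every state the magnitudes can return, at a small cost in the exponent, to values for which the guesses imitate the channel posterior.

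These results describe the limits of the model of [4] and do not give an efficient decoder. Indeed, other algorithms list decode Gallager codes up to capacity in subexponential time [16].

Section II recalls the codes and the decoder, and Section III states the main result. Sections IV to VI prove it. Section VII gives the comparison with density evolution and the lower bounds, and Section VIII concludes.

## II. LDPC Codes and the Noisy Min-Sum Decoder

### A. Channels and Codes

We write $\log$ for the binary logarithm, $h$ for the binary entropy function, and $\Phi$ for the standard normal distribution function.

The channel is memoryless, with input $X\in\{-1,+1\}$ and real output $Y$. It is symmetric under $y\mapsto-y$ and never outputs $0$. (An erasure symbol can be split into two opposite values by a fair coin.) For a uniform input, set
$$\pi(y)=\Pr(X=+1\mid Y=y),\qquad H=H(X\mid Y),\qquad p_0=\mathbb E\min\{\pi(Y),1-\pi(Y)\}.$$
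The capacity is $1-H$. We assume $0<H<1$, so that $0<p_0<1/2$.

The $(d,k)$-regular Gallager ensemble [13] has $N$ variable-nodes, where $k$ divides $N$, and $d$ independent *layers*. Each layer is a uniformly random partition of the variable-nodes into $N/k$ labeled checks of size $k$. There are $M=Nd/k$ checks, and the code $\mathcal C$ has rate at least $1-d/k$. We write $\mathcal N(n)$ and $\mathcal N(m)$ for the neighbors of a variable-node $n$ and of a check $m$. The *weight* of a word is its number of $-1$ entries.

### B. Noisy Min-Sum Decoding

We use Algorithm 2 of [4]. Messages have $q$ bits and adders have $\tilde q$ bits, with maximal values $Q=2^{q-1}-1$ and $\widetilde Q=2^{\tilde q-1}-1$. An antisymmetric quantization map $\mathbf q$ gives the a priori values $\gamma_n=\mathbf q(y_n)$, and initially $\alpha_{m,n}=\gamma_n$. Each iteration has the following steps.

- **Check-nodes.** The magnitude of $\beta_{m,n}$ is the minimum of $|\alpha_{m,n'}|$ over $n'\in\mathcal N(m)\setminus n$. Its sign is the product of the corresponding signs. Each message uses its own $\deg(m)-2$ XOR operations, and each operation flips its output with probability $p_x$.
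- **Variable-nodes.** The message $\alpha_{m,n}$ is $\gamma_n+\sum_{m'\in\mathcal N(n)\setminus m}\beta_{m',n}$, saturated to $[-Q,Q]$.
- **Hard decision.** The estimate $\hat x_n$ is the sign of $\tilde\gamma_n=\gamma_n+\sum_{m\in\mathcal N(n)}\beta_{m,n}$. The sign of $0$ is a fair coin.
- **Syndrome check.** The decoder stops if $\hat{\boldsymbol x}\in\mathcal C$.

As in [4], the last two steps have no faults of their own, and all faults are independent. Comparators and adders fail with probabilities $p_c$ and $p_a$, which are zero unless stated otherwise.

We place no limit on the number of iterations and denote the stopping time by $T$. For the analysis, the message updates continue after time $T$. By symmetry, we assume that $\mathbf 1=(+1,\dots,+1)$ is transmitted.

### C. Choice of the Parameters

Fix a rate $R\in(0,1)$, a number $t>0$, and an antisymmetric measurable function $\tau:\mathbb R\to[-t,t]$ with $\kappa=\Pr(|\tau(Y)|=t)>0$. The remaining parameters are functions of $q$.

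- The scale factor is $\mu=Q-2$.
- The variable degree $d$ is an odd integer nearest to $(\mu/t)^2$.
- The check degree $k$ is the smallest odd integer with $1-d/k\ge R$.
- For $y>0$, $\mathbf q(y)$ is an odd integer nearest to $\mu\tau(y)/t$, and $\mathbf q(-y)=-\mathbf q(y)$.
- The adders satisfy $\widetilde Q\ge(d+1)Q$, so they never overflow.

Thus $|\gamma_n|\le\mu$, with equality with probability at least $\kappa$. The quality of $\tau$ is measured by the cross-entropy
$$G=\mathbb E\big[-\log\Phi(\tau(Y))\mid X=+1\big]\ge H.$$

**Conventions.** Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $R,t,\kappa$. The symbol $o(1)$ denotes a quantity that depends only on $q,R,t,\kappa$ and tends to $0$ as $q\to\infty$. We first take $q$ large, and then $N$ large. "With high probability" (w.h.p.) refers to $N\to\infty$ with $q$ fixed. In particular,
$$Q=O(\sqrt d),\qquad d/k=1-R-o(1),\qquad \big|\gamma_n/\sqrt d-\tau(y_n)\big|=O(d^{-1/2}).\tag{1}$$

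## III. Early Stopping Achieves Capacity

**Theorem 1.** *Let $\delta>0$ satisfy $G+2\delta\le1-R$. There is $q_0=q_0(R,t,\kappa,\delta)$ such that the following holds for the parameters of Section II-C, whenever*
$$q\ge q_0,\qquad p_a=p_c=0,\qquad \frac{\ln k}{k}\le p_x\le\frac12 .$$
*With high probability over the code, the channel and the faults, the decoder stops on the transmitted codeword, and*
$$2^{N(H-\delta)}\le T\le2^{N(G+\delta)}.$$

**Corollary 1.** *Fix $p_x\in(0,1/2]$, and let $p_a=p_c=0$.*

*(a) For every $R<1-H$ and $\delta>0$, there are a regular ensemble of rate at least $R$, word lengths $q,\tilde q$ and a quantization map such that w.h.p. the decoder stops on the transmitted codeword and $|N^{-1}\log T-H|\le\delta$.*

*(b) Let $0<\varepsilon^*<1/2$ and $R<1-h(\varepsilon^*)$. One regular ensemble of rate at least $R$ and one decoder, with $\mathbf q(\pm1)=\pm(Q-2)$, have vanishing block error probability on every binary symmetric channel with crossover probability $\varepsilon\in(0,\varepsilon^*]$.*

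*Proof.* (a) Let $\tau(y)$ be $\Phi^{-1}(\pi(y))$ clipped to $[-t,t]$. Let $t^*\in(0,\infty]$ be the essential supremum of $|\Phi^{-1}(\pi(Y))|$. Then $\kappa>0$ for $t<t^*$. The cross-entropy conditioned on $|Y|$ is at most $1$ and tends to $h(\pi(Y))$ as $t\uparrow t^*$. Hence $G\to H$.

Choose $0<\delta'\le\delta/2$ with $H+3\delta'\le1-R$, and then $t$ with $G\le H+\delta'$. Apply Theorem 1 with $\delta'$, taking $q$ so large that $(\ln k)/k\le p_x$.

(b) Take $t=\Phi^{-1}(1-\varepsilon^*)$ and $\tau(\pm1)=\pm t$. Then $\kappa=1$ and $G\le h(\varepsilon^*)$ for all $\varepsilon\le\varepsilon^*$. One value of $q$ therefore serves for all these channels. $\square$

By the converse to the coding theorem, no choice of decoder or stopping rule can extend (a) to rates above $1-H$.

## IV. Signs, Magnitudes and the Tanner Graph

Sections IV to VI assume the hypotheses of Theorem 1. We set
$$\eta=d^{-1/60},\qquad K=\eta^{-3}=d^{1/20},\qquad \zeta=(\log d)^{-1/2},\qquad \nu=\zeta^{1/3}.$$

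### A. Reduction to Fair Signs

The numbers $\gamma_n$, $d$ and $Q$ are odd. By induction, every message is odd, and so has magnitude at least $1$.

The *state* before an iteration is the family of magnitudes $|\alpha_{m,n}|$. It determines the magnitudes $a_{m,n}=|\beta_{m,n}|$ in that iteration. Given the past, the signs $\sigma_{m,n}$ of the messages $\beta_{m,n}$ are independent. Each takes its two values with probabilities $(1\pm b)/2$, in some order, where
$$b=(1-2p_x)^{k-2}=O(d^{-2}).$$

The *fair decoder* replaces all signs $\sigma_{m,n}$ by independent fair coins. Its states form a Markov chain, and given the state, the variable-nodes act independently. An iteration involves $dN$ signs. Therefore any event $E$ concerning the next five iterations satisfies
$$2^{-o(1)N}\Pr{}_{\rm fair}(E\mid\text{state})\le\Pr(E\mid\text{past})\le2^{o(1)N}\Pr{}_{\rm fair}(E\mid\text{state}).\tag{2}$$

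We use two classical estimates for a sum $Z=\sum_i\sigma_ia_i$ with independent fair signs and $a_i>0$. Write $V=\sum_ia_i^2$. The Berry–Esseen theorem [17] gives
$$\sup_z\big|\Pr(Z\le z)-\Phi(z/\sqrt V)\big|=O\big(\max_ia_i/\sqrt V\big).\tag{3}$$
Erdős [18] proved the following for $d$ terms with $a_i\ge1$ and any integer $j\ge1$. The probability that $Z$ lies in a given open interval of length $2j$ is at most $2^{-d}$ times the sum of the $j$ largest coefficients $\binom di$. In particular, if all $a_i\ge A$, then every interval $I$ satisfies
$$\Pr(Z\in I)=O\big((1+|I|/A)/\sqrt d\big).\tag{4}$$

### B. Weak Nodes

**Definition 1.** A variable-node is *weak* in a state if one of its outgoing messages has magnitude at most $K$. A state is *tame* if it has at most $\zeta N$ weak nodes.

**Lemma 1.** *From any state of the fair decoder, each node is weak in the next state with probability $O(1/K)$. In the actual decoder, given any past, the next state is tame with probability at least $1-2^{-2N}$.*

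*Proof.* Suppose that the incoming magnitudes of node $n$ take $D$ distinct values. The node is weak only if $\tilde\gamma_n$ is within $K$ of one of the $2D$ numbers $\pm a_{m,n}$.

If $D\le d^{2/5}$, then (4) bounds the probability by $O(DK/\sqrt d)=O(1/K)$. If $D>d^{2/5}$, then $\sum_ma_{m,n}^2\ge D^3/3\ge d^{6/5}/3$. A weak node has $|\tilde\gamma_n|\le2Q$, which by (3) has probability $O(Qd^{-3/5})=O(d^{-1/10})$.

By independence and (2), the probability of more than $\zeta N$ weak nodes is at most $2^{(1+o(1))N}\,O(1/K)^{\zeta N}$. This is below $2^{-2N}$ because $\zeta\log K\to\infty$. $\square$

### C. Properties of the Graph

**Lemma 2.** *With high probability, the graph has the following properties.*

*(P1) Every codeword other than $\mathbf 1$ has weight at least $2\eta N$.*

*(P2) For all $w^*>0$ and all weights $w_m\in[0,w^*]$, the sums $V_n=\sum_{m\in\mathcal N(n)}w_m$ and their mean $\bar V=(k/N)\sum_mw_m$ satisfy*
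$$\frac1N\sum_n|V_n-\bar V|\le2\eta\bar V+2\eta^{-3}w^*.$$

*(P3) There are at most $\sqrt N$ cycles of length four.*

*Proof.* We use a standard comparison. Fix a set $S$ of $\omega N$ variable-nodes. In one layer, the pattern of check positions occupied by $S$ is distributed as $N$ independent Bernoulli($\omega$) variables conditioned on having sum $\omega N$. The conditioning event has probability at least $1/(N+1)$. We may therefore compute with independent variables, at the cost of a factor $N+1$ per layer. In that model, a check meets $S$ an even number of times with probability
$$\tfrac12\big(1+(1-2\omega)^k\big).\tag{5}$$

(P1) A word of weight $w\le N/(8k)$ satisfies a layer only if its support splits into pairs, each lying in one check. There are at most $w^{w/2}$ pairings, and each has probability at most $(2k/N)^{w/2}$. For large $q$, the expected number of codewords of weight $w$ is thus at most
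$$\big[(eN/w)(2kw/N)^{d/2}\big]^w\le(w/N)^w.$$
The sum of these bounds over $1\le w\le N/(8k)$ tends to $0$. By (5), the expected number of codewords of weight between $N/(8k)$ and $2\eta N$ is at most
$$(N+1)^d\,2^{Nh(2\eta)}\big((1+e^{-1/4})/2\big)^M,$$
which also tends to $0$.

(P2) Call a check *unbalanced* for $S$ if $|\mathcal N(m)\cap S|$ differs from $k|S|/N$ by more than $\eta k$. In the independent model, this has probability at most $2e^{-2\eta^2k}$ by Hoeffding's inequality. The probability that some $S$ has at least $N/(\eta^3k)$ unbalanced checks is therefore at most $(N+1)^d\,8^Ne^{-2N/\eta}\to0$.

Outside this event, take $S=\{n:V_n>\bar V\}$. Then
$$\frac12\sum_n|V_n-\bar V|=\sum_mw_m\Big(|\mathcal N(m)\cap S|-\frac{k|S|}N\Big)\le\eta N\bar V+\eta^{-3}w^*N.$$

(P3) The expected number of such cycles is $\binom N2\binom d2\big(\frac{k-1}{N-1}\big)^2$, which is bounded in $N$. $\square$

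## V. Upper Bounds on the Stopping Probability

From a given state, the hard decision of the fair decoder has a product law $\prod_nf_n(x_n)$. An arbitrary product law could be concentrated near a wrong codeword. We show that the laws arising from tame states are much more constrained.

### A. Sketches

**Definition 2.** A *sketch* $s$ consists of a set $J$ of at most $\eta^2N$ check labels, values $u_m\in\{1,\dots,Q\}$ for $m\in J$, and a number $V\in(k/N)\{1,\dots,MQ^2\}$. It defines
$$r_n^s(x)=\Pr\Big(\operatorname{sgn}\Big(\gamma_n+\sum_{m\in J\cap\mathcal N(n)}\sigma_mu_m+\sqrt V\,\xi\Big)=x\Big),\qquad x=\pm1,$$
where the $\sigma_m$ are fair signs and $\xi$ is standard normal, all independent. We also allow a *trivial sketch*, with $J=\emptyset$ and $r_n^s\equiv1/2$.

The set of sketches does not depend on the graph or on $\boldsymbol y$. Its size is at most
$$1+MQ^2\,2^{N(h(\eta^2)+\eta^2\log Q)}\le2^{o(1)N}.\tag{6}$$
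The functions $r_n^s$ depend on the graph only through the neighborhoods of the checks in $J$.

**Lemma 3.** *Assume (P2). For every $\boldsymbol y$ and every tame state, there is a sketch $s$ such that all words $\boldsymbol x$ satisfy*
$$\prod_nf_n(x_n)\le e^{\nu N}g_s(\boldsymbol x),\qquad\text{where}\quad g_s(\boldsymbol x)=\prod_n\big(r_n^s(x_n)+\nu\big).\tag{7}$$

*Proof.* Put $\Delta_n=|f_n(+1)-r_n^s(+1)|$. Since $f_n(x)\le(r_n^s(x)+\nu)(1+\Delta_n/\nu)$, it suffices to find $s$ with $\sum_n\Delta_n\le\nu^2N$.

Let $a_m=\min_{n\in\mathcal N(m)}|\alpha_{m,n}|$. Then $a_{m,n}\ge a_m$, with equality unless $n$ is the unique minimizer at $m$.

*Case 1: $(k/N)\sum_ma_m^2\ge\eta^{-4}d$.* Apply (P2) with $w_m=a_m^2$ and $w^*=Q^2=O(d)$. The mean deviation of $V_n$ is $O(\eta)\bar V$. Hence all but $O(\eta)N$ nodes satisfy
$$\sum_{m\in\mathcal N(n)}a_{m,n}^2\ge V_n\ge\eta^{-4}d/2.$$
For these nodes, (3) and $|\gamma_n|\le Q$ give $|f_n(+1)-1/2|=O(\eta^2)$. The trivial sketch therefore has $\sum_n\Delta_n=O(\eta)N\le\nu^2N$.

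*Case 2: $(k/N)\sum_ma_m^2<\eta^{-4}d$.* Let $J=\{m:a_m>K\}$, and put $u_m=a_m$ on $J$. Then $|J|\le\eta^{-4}N/K^2=\eta^2N$.

Set $w_m=a_m^2$ outside $J$ and $w_m=0$ on $J$, and take $V=\bar V$. Since $a_m\ge1$, we have $V\ge(k/N)(M-|J|)\ge d/2$. Property (P2) with $w^*=K^2$ gives
$$\frac1N\sum_n|V_n-V|\le2\eta V+2\eta^{-9}\le3\eta V.$$

Set aside three groups of nodes:

- those with $|V_n/V-1|>\sqrt\eta$, of which there are at most $3\sqrt\eta N$;
- the unique minimizers of checks in $J$, of which there are at most $\eta^2N$;
- the weak nodes, of which there are at most $\zeta N$.

The third group contains every minimizer of every check outside $J$. Thus each remaining node has $a_{m,n}=a_m$ for all $m\in\mathcal N(n)$.

At such a node, consider the sum of the messages from checks outside $J$. By (3), its distribution function is uniformly within $O(K/\sqrt d+\sqrt\eta)=O(\sqrt\eta)$ of that of $\sqrt V\xi$. Conditioning on the signs from $J$ gives $\Delta_n=O(\sqrt\eta)$. Altogether, $\sum_n\Delta_n\le(\zeta+O(\sqrt\eta))N\le\nu^2N$. $\square$

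### B. Bounds for All Tame States

**Proposition 1.** *With high probability, the code and the received word have the following property. Given any past that ends in a tame state, the next hard decision of the actual decoder satisfies*

*(a) $\Pr(\hat{\boldsymbol x}\in\mathcal C\setminus\{\mathbf 1\})\le2^{-N(1-R-o(1))}$;*

*(b) $\Pr(\hat{\boldsymbol x}=\mathbf 1)\le2^{-N(H-o(1))}$.*

*Proof.* (a) Fix a sketch $s$. Condition on $\boldsymbol y$ and on the neighborhoods of the checks in $J$. This determines $g_s$, whose total mass is $(1+2\nu)^N$.

Call a layer *free* if it contains at most $\eta N/k$ checks of $J$. At least $d-\eta k$ layers are free. In a free layer, the other checks form a uniform partition of at least $(1-\eta)N$ nodes. These partitions are conditionally independent.

A word of weight at least $2\eta N$ has relative weight $\omega\ge\eta$ on those nodes. Since $k$ is odd, (5) is at most $(1+e^{-2\eta k})/2$ for all $\omega\in[\eta,1]$. The conditional probability that this word is a codeword is therefore at most
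$$(N+1)^d\Big(\frac{1+e^{-2\eta k}}2\Big)^{(d-\eta k)(1-\eta)N/k}\le2^{-N(1-R-o(1))}.$$
Summing over words and using (6), we obtain
$$\mathbb E\sum_s\ \sum_{\boldsymbol c\in\mathcal C:\ \mathrm{wt}(\boldsymbol c)\ge2\eta N}g_s(\boldsymbol c)\le2^{-N(1-R-o(1))}.$$
By Markov's inequality, w.h.p. the double sum is at most $2^{\nu N}$ times this bound. Properties (P1) and (P2), together with (7) and (2), now give (a) for all tame states at once.

(b) Fix the graph and a sketch. Given $|y_n|$, the output $y_n$ takes each value $y=\pm|y_n|$ with probability $\pi(y)$. Changing the sign of $y_n$ exchanges $r_n^s(+1)$ and $r_n^s(-1)$. Hence
$$\mathbb E\,\frac{r_n^s(+1)+\nu}{\pi(y_n)}\le1+2\nu.$$
By independence, (6) and Markov's inequality, w.h.p.
$$\sum_sg_s(\mathbf 1)\le2^{o(1)N}\prod_n\pi(y_n).$$
The law of large numbers gives $\prod_n\pi(y_n)\le2^{-N(H-\nu)}$ w.h.p. We conclude by (7) and (2). $\square$

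## VI. Reaching the Transmitted Codeword

### A. A Path of Five Iterations

If all incoming magnitudes at a node equal $1$, then $\tilde\gamma_n/\sqrt d$ is close in law to $\tau(y_n)+\xi$. This is the law that we want the guesses to have. The decoder need not stay in such a state, but we show that it can always return to one.

**Proposition 2.** *With high probability, the code and the received word have the following property. Given any past, the hard decision of the actual decoder five iterations later equals $\mathbf 1$ with probability at least $2^{-N(G+o(1))}$.*

*Proof.* By (2), it suffices to treat the fair decoder. Fix a graph satisfying (P3).

*Iteration 1.* By Lemma 1, with probability at least $(1-O(1/K))^N$ no node is weak in the next state. All check magnitudes in iteration 2 then exceed $K$.

*Iteration 2.* By (4) with $A=K$, each node has $|\tilde\gamma_n|<2Q$ with probability $O(1/K)$. Otherwise all its outgoing messages saturate.

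Thus, from any state, with probability at least $2^{-o(1)N}$ all check magnitudes in iteration 3 equal $Q$. The rest of the proof concerns this single state.

Call a node *full* if $|\gamma_n|=\mu$. Given two sets $U_1,U_2$ of full nodes, we prescribe the following events.

*Iteration 3.* Let $S_n=\sum_m\sigma_{m,n}$, which is odd. Require $S_n=1$ for $n\in U_1$, and $|S_n|\ge3$ for all other nodes. This event has probability at least
$$\Omega(d^{-1/2})^{|U_1|}\big(1-O(d^{-1/2})\big)^N.\tag{8}$$
Before saturation, the outgoing message is $\gamma_n+Q(S_n-\sigma_{m,n})$. A node of $U_1$ therefore sends magnitude $\mu$ on its $(d+1)/2$ edges with $\sigma_{m,n}=+1$. All other messages have magnitude $Q$.

*Iteration 4.* All incoming magnitudes now lie in $\{\mu,Q\}$. Call a node *mixed* if each of the two values occurs on at least $\kappa d/5$ of its edges.

At a full mixed node, write $\tilde\gamma_n=i\mu+jQ$. Here $i$ is the sum of the signs of $\gamma_n$ and of the messages of magnitude $\mu$, while $j$ is the sum of the other signs. The parities of $i$ and $j$ are fixed by the magnitudes, and they agree because $d+1$ is even. Since $\mu=Q-2$, both pairs
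$$(i,j)=\Big(-\frac{Q-1}2,\ \frac{Q-1}2\Big)\qquad\text{and}\qquad(i,j)=\Big(\frac{Q+1}2,\ 2-\frac{Q+1}2\Big)$$
give $\tilde\gamma_n=Q-1$. Their parities are opposite, so one of them is attainable. It has probability $\Omega(1/d)$ by the local de Moivre–Laplace theorem, because its entries are $O(\sqrt d)$ and each is a sum of between $\kappa d/5$ and $d+1$ signs.

Require this pair at every mixed node of $U_2$. This event has probability at least
$$\Omega(1/d)^{|U_2|}.\tag{9}$$
Given the pair, each incoming sign equals $+1$ with probability at least $1/2-O(d^{-1/2})\ge1/3$. On such an edge, the outgoing message is $Q-1-\mu=1$ or $Q-1-Q=-1$.

*Choice of $U_1$ and $U_2$.* Consider the following auxiliary experiment. Draw $\boldsymbol y$ from the channel. Independently, put each full node in $U_1$ with probability $1/k$, and in $U_2$ with probability $d^{-1/2}$. Then draw the signs of iterations 3 and 4 in turn, each from the fair law conditioned on its prescribed event. Both conditionings act separately on each node.

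After iteration 3, a given variable message has magnitude $\mu$ with probability
$$\rho=\Pr(|\gamma_n|=\mu)\,\frac{d+1}{2dk},$$
and messages from distinct nodes are independent. A check message in iteration 4 thus has magnitude $\mu$ with probability $1-(1-\rho)^{k-1}\in[\kappa/4,2/3]$. At a node on no cycle of length four, the $d$ incoming magnitudes are independent. Such a node is mixed except with probability $e^{-\Omega(d)}$.

Let $n$ be a node such that no variable-node within distance two of it lies on a cycle of length four, and let $m\in\mathcal N(n)$. Except with probability $e^{-\Omega(d)}$, all nodes of $\mathcal N(m)\setminus n$ are mixed and at least $\kappa k/2$ of them are full. Now condition on $\boldsymbol y$, $U_1$ and iteration 3. In iteration 4, these full nodes independently send magnitude $1$ to $m$, each with probability at least $d^{-1/2}/3$. Hence $a_{m,n}=1$ in iteration 5, except with probability $e^{-\Omega(\sqrt d)}$.

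Call a node *tuned* if all its incoming magnitudes in iteration 5 equal $1$. By a union bound and (P3), the expected number of untuned nodes is at most $N/(2d^2)$. Whether a node is tuned depends only on independent choices attached to nodes within distance four. For fixed $q$, the variance of this number is therefore at most linear in $N$. By Chebyshev's inequality, the event
$$F=\big\{|U_1|\le2N/k,\quad|U_2|\le2N/\sqrt d,\quad\text{at most }N/d^2\text{ nodes are untuned}\big\}$$
holds w.h.p. in the auxiliary experiment.

Consequently, w.h.p. $\boldsymbol y$ admits sets $U_1,U_2$ with $\Pr(F\mid\boldsymbol y,U_1,U_2)\ge1/2$. For these sets, (8) and (9) are at least $2^{-o(1)N}$. We now remove the conditioning. With probability at least $2^{-o(1)N}$, the fair decoder enters iteration 5 with at most $N/d^2$ untuned nodes.

*Iteration 5.* By (1) and (3), a tuned node decides $+1$ with probability at least
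$$\Phi(\tau(y_n))-O(d^{-1/2})\ge(1-o(1))\,\Phi(\tau(y_n)).$$
Every other node decides $+1$ with probability at least $2^{-d}$. Indeed, $d>\mu$, so this decision is forced when all its incoming signs are positive. Thus $\hat{\boldsymbol x}=\mathbf 1$ with probability at least
$$2^{-N/d}(1-o(1))^N\prod_n\Phi(\tau(y_n)).$$
By the law of large numbers, w.h.p. this is at least $2^{-N(G+o(1))}$. Multiplying the bounds for the five iterations proves the proposition. $\square$

### B. Proof of Theorem 1

Fix a code and a received word satisfying Propositions 1 and 2. Take $q$ so large that the $o(1)$ terms in those propositions are at most $\delta/2$. Let $L=\lfloor2^{N(G+\delta)}\rfloor\le2^N$.

The initial state need not be tame, so we treat the first iteration separately. Its hard decisions are independent, and each takes either value with probability at least $((1-b)/2)^d\ge4^{-d}$. The checks of one layer are disjoint. Hence $\Pr(T=1)\le(1-4^{-d})^{N/k}\to0$.

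By Lemma 1, iterations $2,\dots,L$ all start from tame states, except with probability $L2^{-2N}\to0$. By Proposition 1(a), the probability that one of them starts from a tame state and produces a wrong codeword is at most
$$L\,2^{-N(1-R-\delta/2)}\le2^{-N\delta/2}.$$

Apply Proposition 2 to consecutive blocks of five iterations. The probability that $\mathbf 1$ does not occur among the first $L$ hard decisions is at most
$$\exp\big(-\lfloor L/5\rfloor\,2^{-N(G+\delta/2)}\big)\to0.$$
So w.h.p. $T\le L$ and the output is $\mathbf 1$.

Finally, by Proposition 1(b), the probability that a tame state produces $\mathbf 1$ within the first $2^{N(H-\delta)}$ iterations is at most $2^{-N\delta/2}$. This proves the lower bound on $T$. $\square$

## VII. Decoding with Fewer Iterations

### A. Comparison with Density Evolution

Density evolution gives no hint of Theorem 1. Part (a) below is the known deterioration of BP at large degrees [19], for which we include a short proof.

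**Proposition 3.** *In the setting of Theorem 1, and for $q$ large enough depending on the channel, the density evolution bit error probabilities satisfy, for all $\ell\ge1$:*

*(a) for noiseless BP, $P_e^{(\ell)}\ge p_0-\frac d2(1-p_0)^{k-1}$;*

*(b) for the noisy MS decoder, $P_e^{(\ell)}\ge p_0+(1-2p_0)\Phi(-t)-o(1)$.*

*Proof.* (a) For a BP message, $1-2P_e$ is the total variation distance between its laws given the two values of the bit. This distance is multiplicative at check-nodes and subadditive at variable-nodes. Once $d(1-p_0)^{k-1}\le p_0$, induction bounds it at every variable-node by
$$1-2p_0+d(1-p_0)^{k-1}\le1-p_0.$$

(b) On the computation tree, the incoming messages of a node are independent of its channel output. Replacing their signs by fair coins changes the error probability by at most $db=o(1)$. The decision is then a randomized antisymmetric function of $y_n$ alone.

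Erdős's bound with $j=\mu+1$ shows that the sum $Z$ of the incoming messages satisfies $\Pr(|Z|\le\mu)\le2\Phi(t)-1+o(1)$. For every $y_n$, the decision therefore takes each value with probability at least $\theta=\Phi(-t)-o(1)$. Such a rule errs with probability at least $p_0+(1-2p_0)\theta$. $\square$

For the quantization maps of Corollary 1, the input error probability of the decoder is $p_0$. By (b), for large $q$ these capacity-approaching decoders operate outside the useful region defined in [2], [4].

### B. Exponentially Many Iterations Are Necessary

We now allow general graphs, any word lengths, any antisymmetric quantization map, and any $p_c$.

We also allow the two noisy adders of [4], which change their output with probability $p_a$. A *full-depth* fault picks one of the other $2\widetilde Q$ values uniformly. A *sign-preserving* fault replaces a nonzero output by a uniform choice among the $\widetilde Q$ other values of the same sign, zero included. It replaces a zero output by a symmetrically distributed value. The respective error floors in [4, Proposition 1] are
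$$\varphi=\frac{p_a}2+\frac{p_a}{4\widetilde Q}\qquad\text{and}\qquad\varphi=\frac{p_a}{2\widetilde Q}.$$

**Theorem 2.** *Consider a Tanner graph with $N$ variable-nodes, none of them isolated.*

*(a) Let $p_a=0$ and $0<p_x\le1/2$. Suppose that there are at most $N$ checks, all of degree at least three. Then the transmitted word occurs among the first $L$ hard decisions with probability at most*
$$L\exp\big(-\tfrac12p_0e^{-\Lambda}N\big),\qquad\text{where}\quad\Lambda=\max_{j\ge3}\ j\ln\frac1{1-(1-2p_x)^{j-2}}<\infty.$$

*(b) Let $0<p_a\le1/2$, with any $p_x$, and let $0\le\psi<\varphi$. Then the probability that one of the first $L$ hard decisions has at most $\psi N$ errors is at most $L\,2^{-ND(\psi\|\varphi)}$, where $D$ is the binary relative entropy. In particular, for fixed $\varphi$ and $N^{-1}\log L\to0$, every rule that stops within $L$ iterations has asymptotic bit error probability at least $\varphi$.*

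*Proof.* (a) Fix an iteration. Condition on $\boldsymbol y$, on the past, and on all randomness of this iteration except the XOR faults and the coins of the hard decision. The hard decisions are then independent.

Suppose that $\gamma_n\le0$. Nested saturating addition is nondecreasing in each operand, and it changes sign when all operands do. With fair signs, node $n$ would therefore err with probability at least $1/2$. Put $b_m=(1-2p_x)^{\deg(m)-2}$. Each sign pattern at $n$ has at least $\prod_{m\in\mathcal N(n)}(1-b_m)$ times its fair probability. So the node errs with probability at least
$$\varphi_n=\tfrac12\prod_{m\in\mathcal N(n)}(1-b_m).$$

The events $\gamma_n\le0$ are independent, and each has probability at least $p_0$. Hence $\Pr(\hat{\boldsymbol x}=\mathbf 1)\le\exp(-p_0\sum_n\varphi_n)$. By Jensen's inequality,
$$\sum_n\varphi_n\ge\frac N2\exp\Big(\frac1N\sum_m\deg(m)\ln(1-b_m)\Big)\ge\frac N2e^{-\Lambda}.$$
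A union bound over the iterations gives (a).

(b) As in [4], consider the last addition in the computation of each $\tilde\gamma_n$. Condition on the operands of these $N$ additions, so that the hard decisions are independent. A node errs with probability $\varphi$ if the fault-free sum is positive, and with probability at least $1/2\ge\varphi$ otherwise.

The number of errors thus dominates a binomial variable with parameters $N$ and $\varphi$. The Chernoff bound and a union bound give the first claim. Any rule that stops within $L$ iterations then has bit error probability at least $\psi(1-L2^{-ND(\psi\|\varphi)})$. Let $N\to\infty$, and then $\psi\uparrow\varphi$. $\square$

**Remark.** The error-floor simulations of [4] use a sign-preserving adder with $p_a=10^{-3}$ and $\widetilde Q=15$, at most $100$ iterations, and $N\le10^4$. With the same parameters and $N=3\cdot10^5$, Theorem 2(b) bounds the probability of correct decoding by $100e^{-10}<0.005$, whatever the code and the channel.

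## VIII. Conclusion

With faulty XOR gates, reliable adders and comparators, and large constant degrees, a reliable syndrome check takes the noisy MS decoder from outside its useful region to the Shannon limit. The stopping time has exponent arbitrarily close to $H(X\mid Y)$, and Theorem 2 shows that an exponential cost is not specific to this construction. Bounds obtained by density evolution therefore apply to a noisy decoder with early stopping only if its number of iterations is restricted.

Two cases remain open. Our proof uses the fact that all messages are odd, which adder faults destroy. It also needs the check degree to be large compared with $1/p_x$, so it does not cover a fixed ensemble as $p_x\to0$.
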